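# The Relaxation Gap of AoI at Query in Multiuser Wireless Uplink Networks: A Processor-Sharing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the optimal age of information at query (QAoI) can lie above Whittle's relaxed lower bound, the benchmark by which multiuser schedulers are judged. We use the model of Liu and Chen, with $N$ generate-at-will nodes, $M$ channels with independent erasures, and independent binary Markov queries. Ages are not truncated, and all causal policies are allowed. For memoryless queries and one channel, the ratio of the optimum to the bound is known to be at most two. We prove that under Markov queries its worst-case value is $\Theta(1+(N/M^5)^{1/6})$, uniformly in $N$ and $M$. The bound is therefore accurate up to a constant on all networks exactly when $M=\Omega(N^{1/5})$. The upper bound comes from an explicit policy that follows a virtual processor-sharing queue. Given one additional channel, this policy is always within an absolute constant of the relaxed bound. Finally, we construct single-channel networks on which the Whittle index policy, with any age cap of at least $N$, costs $\Omega(N^{1/3})$ times the optimum. The new policy loses at most $O(N^{1/6})$ on every single-channel network.

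## I. Introduction

The age of information (AoI) measures how old a receiver's latest status update is [2]. In *pull-based* systems an update is used only when a query arrives, and the age of information at query (QAoI) counts the age only at those instants [3]. QAoI optimization was first studied for one or a few sources [3]–[5].

Liu and Chen [1] considered an uplink in which $N$ nodes share $M$ channels and each node is queried according to a two-state Markov chain. Following Whittle [6], they replaced the per-slot channel constraint by a time-average one. This relaxation gave them both an index policy and a lower bound. The two were close in their simulations, which certifies that the policy is nearly optimal on the networks tested. Such a certificate is available only when the optimum itself is close to the bound.

Existing results give this closeness in two settings. If queries are memoryless, QAoI is a weighted AoI, and Kadota et al. [7] showed for one channel that a randomized policy is within a factor of two of the bound. If $M$ is proportional to $N$, the gap per node vanishes for broad classes of restless bandits [8], [9], including fully heterogeneous ones [10]. Those results keep the arms fixed or assume uniform bounds on rewards and mixing times. Constant gaps are also known for certain reward-maximization bandits [11], and index policies can perform poorly in other models [11], [12]. To our knowledge, the size of the gap under bursty queries has not been determined.

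We determine its worst case up to an absolute constant. The contributions are as follows.

- We design a policy whose cost is $O(1+(K/M^2)^{1/3})$ times the relaxed bound on every network of this model. Here $K=\min\{B,\sqrt{N/M}\}$, and $B\ge1$ bounds the mean number of good channel slots in a query burst. With one additional channel, the factor becomes an absolute constant.
- We prove a matching lower bound for all $N$, $M$ and $B$. The extremal networks mix reliable nodes with a few very unreliable ones. For $M=1$, the gap can still be $\Omega(\log N)$ when all nodes are identical and error-free.
- For $M=1$ and any age cap of at least $N$, we show that the Whittle index policy of [1] can cost $\Omega(N^{1/3})$ times the true optimum. Its worst case is thus polynomially worse than that of the new policy.

Several tools are borrowed. The product form and insensitivity of processor sharing are classical [13]–[15], and we prove the conditional form that we need. Tracking a fluid server with a packet schedule comes from fair queueing [16]. Virtual processes were used to guide restless bandits in [17]. The new ingredients are the single-node cost bounds, the request rules that attain them, and the extremal networks.

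***Notations:*** $O$, $\Omega$ and $\Theta$ hide absolute constants only. We write $x_+=\max\{x,0\}$, $\mathbf 1_E$ for the indicator of $E$, and $\langle Z(t)\rangle=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[Z(t)]$.

## II. System Model and Problem Formulation

### A. Network Model

A base station (BS) serves $N$ nodes over $M$ channels, where $1\le M<N$. Let $a_i(t)=1$ if node $i$ is scheduled in slot $t$, and $a_i(t)=0$ otherwise. The channel of node $i$ is *good* with probability $p_i\in(0,1]$, independently across slots. A scheduled node delivers a fresh update if its channel is good, and the BS learns the outcome at the end of the slot.

The query state $q_i(t)\in\{0,1\}$ is a stationary Markov chain. It moves from 0 to 1 with probability $\lambda_i\in(0,1)$ and from 1 to 0 with probability $\gamma_i\in(0,1)$. All query and channel processes are independent. A *burst* is a maximal run of slots with $q_i=1$. Define
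$$
\omega_i=\frac{\lambda_i}{\lambda_i+\gamma_i},\qquad \rho_i=1-\lambda_i-\gamma_i,\qquad b_i=\omega_i\gamma_i .
$$
These are the query probability, the query correlation, and the rate at which bursts start. We drop the index $i$ when discussing one node.

### B. Information Freshness Metric and Problem Formulation

The age starts at $D_i(1)=1$. It satisfies $D_i(t+1)=1$ after a delivery in slot $t$, and $D_i(t+1)=D_i(t)+1$ otherwise. A policy $\pi$ may use current and past queries, past outcomes, and private randomness. Its cost is
$$
J(\pi)=\Big\langle \sum_{i=1}^N q_i(t)D_i(t)\Big\rangle ,
$$
which is $N$ times the metric of [1].

Let $J^*$ be the infimum of $J(\pi)$ subject to $\sum_i a_i(t)\le M$ in every slot. Let $J^{L}$ be the infimum subject only to $\langle\sum_i a_i(t)\rangle\le M$. Clearly $J^L\le J^*$.

**Definition 1.** For $B\in[1,\infty]$, the *relaxation gap* $G(N,M,B)$ is the supremum of $J^*/J^L$ over all networks with $N$ nodes, $M$ channels, and $p_i/\gamma_i\le B$ for every $i$.

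Throughout, $K=\min\{B,\sqrt{N/M}\}$.

## III. Bounds on the Relaxed Problem

We first bound the number of queries that transmissions can keep fresh.

**Lemma 1.** Suppose $\rho_i\ge0$, and let $E$ be an event determined by the queries and channels of the other nodes. For every policy and all integers $t>k\ge0$,
$$
\Pr[E,\,q_i(t)=1,\,D_i(t)>k]\ \ge\ \omega_i\Pr[E]-p_i\sum_{j=1}^k(\omega_i+\rho_i^j)\,\mathbb E[a_i(t-j)\mathbf 1_E]. \tag{1}
$$

*Proof.* See Appendix A. ∎

For a transmission budget $\alpha>0$, put $r=p\alpha$ and
$$
L(\alpha)=\max\left\{\frac{\omega}{p},\ \frac{\omega^2}{2r},\ \frac{\lambda(1-\omega)^2}{2r(p+\gamma)},\ \frac{\omega(1-r/b)_+^2}{2r}\,\mathbf 1_{\{\rho\ge0\}}\right\}. \tag{2}
$$
The four terms account for erasures, aging within bursts, the unpredictable start of a burst, and unserved bursts.

**Proposition 1.** Every network satisfies
$$
J^L\ \ge\ \min\Big\{\sum_i L_i(\alpha_i):\ \alpha_i>0,\ \sum_i\alpha_i\le M\Big\}. \tag{3}
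$$

*Proof.* See Appendix A. ∎

The right side of (3) is a separable convex program. To bound $J^L$ from above, we use a simple rule.

**Lemma 2.** Suppose a node transmits from the start of each burst until its next delivery. Its transmission rate is at most $b/p$, and its cost is at most $1/p+\omega/\gamma$.

*Proof.* See Appendix A. ∎

## IV. Virtual Processor-Sharing Policy

A node with $r\approx b$ needs about one delivery per burst, and halving its budget can increase its cost by an arbitrarily large factor. We therefore cannot afford to leave a constant fraction of the capacity unused. The policy must work near full load, with nodes on arbitrarily different time scales.

### A. Policy Components

The inputs are budgets $\alpha_i>0$, reductions $\varepsilon_i\in[0,\frac12]$, and a slack $\delta>0$ such that
$$
\sum_i\alpha_i(1-\varepsilon_i)\le M-\delta. \tag{4}
$$
Put $y=2+2/\delta$, $r_i=p_i\alpha_i$ and $\tau_i=y/p_i$. The BS simulates a continuous-time system in which slot $t$ is the interval $[t,t+1)$.

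***Jobs.*** Each node alternates between *rests* and *jobs*. A job is a sequence of *attempts* that ends with the first success. An attempt consists of a service stage followed by a delay of length 2. The service stage requires one unit of work from a server of speed $M$, which is shared equally by all nodes in a service stage.

***Transmissions.*** Each attempt corresponds to one real transmission and has the same outcome. In slot $t$, the BS schedules the $M$ earliest attempts that have started by time $t$ and have not been transmitted. If there are fewer than $M$, it schedules all of them.

***Marks.*** Call a node *bursty* if $\omega\le\frac14$ and $\gamma\le p/(2y)$. Such a node has $\lambda+\gamma\le\frac13$. Define
$$
s=-\ln\rho,\qquad \tilde\lambda=\omega s,\qquad\tilde\gamma=(1-\omega)s .
$$
Consider independent Poisson processes of ON marks and OFF marks with rates $\tilde\lambda$ and $\tilde\gamma$. At integer times, the indicator that the latest mark is ON has the law of $q(t)$. The BS generates the marks causally by sampling those in $(t-1,t]$ conditionally on $q(t-1)$ and $q(t)$.

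***Rests.*** There are three types of node.

- **Type I: not bursty, or $r\le b/2$.** Rests are independent exponentials of rate $\theta=\min\{r/2,1/\tau\}$.
- **Type II: bursty with $r\ge8b$.** Let $\tilde q$ indicate that the latest mark to fall in a rest was ON. A rest ends at an ON mark or at the ring of a Poisson timer of rate $\theta_{\tilde q}$, where
$$\theta_0=\min\{r/8,1/\tau\},\qquad\theta_1=\min\{r/(8\omega),1/\tau\}.$$
- **Type III: bursty with $b/2<r<8b$.** A rest begins with a dead time $\zeta/\tilde\lambda$ and ends at the first ON mark after it, where
$$\zeta=\Big(\frac{\tilde\lambda}{r(1-\varepsilon)}-1\Big)_+ .$$

***Initialization.*** At time 1, the virtual state is drawn from the stationary law in Lemma 4 below, conditionally on the observed query states. Attempts already in progress receive simulated outcomes and are not transmitted.

### B. Performance Analysis

Let $\Delta_i(t)$ be the time since the start of node $i$'s latest completed successful attempt.

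**Lemma 3.** The policy is causal, uses at most $M$ channels per slot, and gives each node at most one channel. Moreover, $D_i(t)\le2\Delta_i(t)$.

*Proof.* See Appendix B. ∎

The *script* of a node records its rests, the marks and rings used by its rest rule, and the outcomes of its attempts. It is indexed by a private clock on which every service stage lasts $1/M$, and it is viewed from the current clock value. A *duration* is the real time that the node has spent in a part of its past determined by its script. For example, $\Delta$ is a duration.

Let $\nu_i$ be the mean number of jobs per unit of rest time. For a quantity $f$, let $\mathsf R[f]$ be the mean of $\int f\,dt$ per unit of rest time for an *isolated* node whose attempts all last exactly $y$.

**Lemma 4.** If $\sum_i\nu_i/p_i\le M-\delta$, the virtual system has a stationary version with the following property. For any node, any function $h\ge0$ of its script, and any of its durations $Z_1,Z_2$,
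$$
\mathbb E[hZ_1]\le\mathsf R[hZ_1].
$$
If $h$ vanishes during jobs, then also $\mathbb E[hZ_1Z_2]\le\mathsf R[hZ_1Z_2]$.

*Proof.* See Appendix C. ∎

Thus each node can be analyzed as if it owned a channel that is $y$ times slower than a real one.

**Theorem 1.** Under (4), the policy has cost
$$
O\Big(\sum_i\Big[y+\varepsilon_i^2\min\big\{p_i/\gamma_i,\ \alpha_i^{-1/2}\big\}\Big]L_i(\alpha_i)\Big). \tag{5}
$$

*Proof.* See Appendix D. ∎

**Corollary 1.** Consider any network with $p_i/\gamma_i\le B$ for all $i$, and let $J^L$ be its relaxed bound for $M$ channels.

1. With $M$ channels, suitable inputs give cost $O(1+(K/M^2)^{1/3})\,J^L$.
2. With $M+1$ channels, suitable inputs give cost $O(J^L)$.

*Proof.* Let $(\alpha_i)$ solve (3), and put $\varepsilon=\frac12(MK)^{-1/3}$. Set $\varepsilon_i=\varepsilon$ if $\alpha_i\ge M/(2N)$, and $\varepsilon_i=0$ otherwise. The latter nodes have total budget at most $M/2$, so (4) holds with $\delta=\varepsilon M/2$. Each bracket in (5) is at most $2+4/(\varepsilon M)+\sqrt2\,\varepsilon^2K$, which proves part 1. For part 2, apply Theorem 1 with $M+1$ channels, $\delta=1$ and all $\varepsilon_i=0$. ∎

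**Remark 1.** Skipping the fraction $\varepsilon$ of bursts that find the node freshest adds a relative cost of order $\varepsilon^2K$. The freed capacity limits the slowdown to order $1+1/(\varepsilon M)$. Balancing these two effects gives the cube root.

## V. Worst-Case Relaxation Gap

### A. Tight Bound for Error-Prone Networks

In the worst case, no policy can improve on this balance.

**Theorem 2.** For all $1\le M<N$ and $B\in[1,\infty]$,
$$
G(N,M,B)=\Theta\left(1+\Big(\frac{\min\{B,\sqrt{N/M}\}}{M^2}\Big)^{1/3}\right).
$$
In particular, $G(N,M,\infty)=\Theta\big(1+(N/M^5)^{1/6}\big)$.

*Proof.* See Appendix E. ∎

In the extremal network, many reliable nodes nearly fill the channels. A few unreliable nodes occasionally need a long run of transmissions. The relaxation supplies these runs from capacity saved at other times. A real scheduler must either stretch them out or leave bursts of the reliable nodes unserved.

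### B. Identical Nodes in Error-Free Networks

The construction for Theorem 2 uses very small success probabilities. The gap is unbounded without them as well.

**Proposition 2.** Let $M=1$, and let all nodes have $p=1$, $\lambda=1/N$ and $\lambda+\gamma=N^{-1/2}$. Then $J^*/J^L=\Omega(\log N)$ as $N\to\infty$.

*Proof.* See Appendix F. ∎

## VI. Comparison with the Whittle Index Policy

In [1], each node is assigned a sub-MDP with slot cost $qD+Ca$ and age capped at $D_m$. The average-cost problem is solved as a limit of $\beta$-discounted problems. Accordingly, let $W(D,q)$ be the infimum of the prices $C$ at which idling is optimal in state $(D,q)$ for all $\beta$ close enough to 1. For $M=1$, the Whittle index policy $\pi^W$ schedules a node with the largest $W_i(\min\{D_i,D_m\},q_i)$.

**Lemma 5.** Let $\rho\ge0$ and $D\le D_m$.

1. If $p=1$, then $W(D,q)\le D(\omega D+2/\gamma)$.
2. If $\gamma\le\frac14$ and $D\ge3/\gamma$, then $W(D,1)\ge pD/(7\gamma)$.

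*Proof.* See Appendix G. ∎

The quantity $pD/\gamma$ is the analogue of the $c\mu/\theta$ index for overloaded queues with abandonment [18]. It prices the loss of a whole burst. It can therefore favor a slow node with long bursts even when that node could wait at little cost.

**Theorem 3.** For every sufficiently large $N$, there is a network with $M=1$ such that
$$
J(\pi^W)=\Omega(N^{1/3})\,J^*
$$
for every cap $D_m\ge N$ and every tie-breaking rule. This remains true if ages are capped at $D_m$ in the cost as well.

*Proof.* See Appendix H. ∎

By Corollary 1, the policy of Section IV costs $O(N^{1/6})J^*$ on every single-channel network.

## VII. Conclusion

For independent binary Markov queries, the worst-case ratio of the optimal QAoI to Whittle's bound is $\Theta(1+(N/M^5)^{1/6})$. A virtual processor-sharing policy attains this order, and one spare channel makes its ratio constant. With one channel, the Whittle index policy can lose a polynomially larger factor.

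These are worst-case statements with unoptimized constants, and they do not conflict with the simulations in [1]. We have not shown that the exponent in Theorem 3 is sharp, and the exact gap for error-free networks remains open.

## Appendix A: Proofs of Lemma 1, Proposition 1 and Lemma 2

*Lemma 1.* If $D_i(t)\le k$, node $i$ delivered in some slot $t-j$ with $1\le j\le k$. Condition on the other nodes' entire query and channel processes, and on the history up to the decision in slot $t-j$. This determines $E$ and $a_i(t-j)$.

The channel in that slot is then good with probability $p_i$. Independently, $q_i(t)=1$ with probability
$$
\omega_i+(q_i(t-j)-\omega_i)\rho_i^j\le\omega_i+\rho_i^j .
$$
Subtracting the union bound over $j$ from $\Pr[E,q_i(t)=1]=\omega_i\Pr[E]$ gives (1). ∎

*Proposition 1.* Take a relaxed policy of finite cost. Choose a subsequence of horizons along which the following time averages converge for every node: the cost, to $J_i$; the transmission rate, to $\alpha_i$; and each $\Pr[q(t)=1,D(t)>k]$, to $u_k$. Then $\sum_i\alpha_i\le M$, $\sum_iJ_i\le J(\pi)$, and $J_i\ge\sum_{k\ge0}u_k$.

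The time average of $\Pr[D(t)\le k]$ is asymptotically at most $kr$. We obtain four bounds.

1. The previous $k$ channel states may all be bad, so $u_k\ge\omega(1-p)^k$.
2. By subtraction, $u_k\ge\omega-kr$. In particular, finite cost forces $r>0$.
3. For $j\ge0$, consider the event that $q(t-j-1)=0$, $D(t-j)>k$, slots $t-j,\dots,t$ are queried, and the channel is bad in slots $t-j,\dots,t-1$. These events are disjoint, and each implies $q(t)=1$ and $D(t)>k$. Hence
$$
u_k\ge(1-\omega-kr)_+\,\lambda\sum_{j\ge0}[(1-\gamma)(1-p)]^j\ge\frac{\lambda(1-\omega-kr)_+}{p+\gamma}.
$$
4. If $\rho\ge0$, then $\sum_{j\ge1}\rho^j\le1/\gamma$, and Lemma 1 gives $u_k\ge\omega(1-r/b-kr)$.

Sum each bound over $k$, using $\sum_{k\ge0}(x-kr)_+\ge x_+^2/(2r)$. This gives $J_i\ge L_i(\alpha_i)$. ∎

*Lemma 2.* Let bursts start at $t_1<t_2<\cdots$, and put $t_0=0$. Let $g_k$ be the first good slot at or after $t_k$. The node delivers in slot $g_k$. Also, $g_k-t_k+1$ has conditional mean $1/p$ given the queries, which bounds the transmission rate by $b/p$.

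For $t$ in burst $k$,
$$
D(t)\le(t-t_k)+\sum_{j\le k}(t_j-t_{j-1})\mathbf 1_{\{t_j\le t\le g_j\}} .
$$
The first term contributes $(1-\gamma)/\gamma^2$ per burst in expectation, and hence at most $\omega/\gamma$ per slot. The second contributes at most $1/p$ per slot. ∎

## Appendix B: Proof of Lemma 3

Assign independent Bernoulli$(p_i)$ outcomes in advance to the successive attempts of node $i$. This defines the virtual system. We show that the BS learns each outcome before the simulation needs it.

Consider an attempt that starts at time $u>1$, leaves the server at time $v$, and is transmitted in slot $t\ge u$. Let $t_0\le t$ be the smallest integer such that slots $t_0,\dots,t-1$ all carry $M$ transmissions.

Slot $t_0-1$ is not full, so the attempts sent in those slots, and our attempt, all started after time $t_0-1$. None started after $u$. Equal requirements leave a processor-sharing server in order of arrival, so all of them have left by time $v$. Therefore
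$$
M(t-t_0)+1\le M(v-t_0+1),
$$
which gives $t+1<v+2$. The outcome is known before the delay ends. The node's next attempt also starts after slot $t$ ends, so it cannot share that slot.

A successful attempt that starts at $u>1$ is delivered in a slot at or after $u$, so $D\le\Delta$ once it is complete. If the latest completed successful attempt started by time 1, then $D(t)\le t\le\Delta(t)+1$. Since $\Delta\ge2$, both cases give $D\le2\Delta$. ∎

## Appendix C: Proof of Lemma 4

Let $P$ be the law of $N$ independent two-sided stationary scripts. Let $u_j$ be the private clock of node $j$, let $x_j(u_j)$ indicate a service stage, and put $X=\sum_jx_j$. The virtual system is the motion
$$
\frac{du_j}{dt}=\frac{(X-x_j)!}{X!},
$$
because this speed is $1/X$ in a service stage and 1 otherwise.

*Stationarity.* Fix the scripts. The velocity is positive and is constant on each box of a locally finite grid in $\mathbb R^N$. For the density $X!$, the flux in direction $j$ is $(X-x_j)!$, which does not depend on $u_j$. The flux through every face is thus the same on both sides, so the motion preserves the measure $X!\,du$.

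Now average over a large cube and over the scripts. Boundary terms vanish because the speeds are bounded. It follows that the law $\hat P\propto X!\,P$ of the scripts, viewed from the current clocks, is invariant.

*The clock of node $i$.* Use $u_i$ as the time variable. The other clocks then move at speeds $(X-x_j)!/(X-x_i)!$. The density $(X-x_i)!$ depends only on those clocks, and its flux in direction $j$ is again $(X-x_j)!$. The same argument therefore applies for every fixed script of node $i$.

Let $Q\propto(X-x_i)!\,P$. We have shown that under $Q$, conditionally on the whole script of node $i$, the number $X-x_i$ has one and the same law at every value of $u_i$. This law gives $k$ a weight proportional to $k!\,e_k$, where $e_k$ is the $k$th elementary symmetric polynomial in the odds
$$
\frac{P[x_j=1]}{P[x_j=0]}\le\frac{\nu_j}{p_jM},\qquad j\ne i .
$$
Put $\varrho=1-\delta/M$, so that $e_1\le\varrho$. Since $(k+1)e_{k+1}\le e_1e_k$, each weight is at most $\varrho$ times the preceding one. Hence $Q[X-x_i\ge k]\le\varrho^k$, and
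$$
\mathbb E_Q[(1+X-x_i)^2]\le\sum_{k\ge0}(2k+1)\varrho^k\le 2M^2/\delta^2. \tag{6}
$$

*Durations.* Let $\sigma(u_i)=dt/du_i=1+x_i(X-x_i)$. Define $w(u_i)=2M/\delta$ in service stages and $w(u_i)=1$ elsewhere. By (6) and the Cauchy–Schwarz inequality,
$$
\mathbb E_Q[\sigma(u)\sigma(u')\mid\text{script of }i]\le w(u)w(u').
$$
Since $X!=\sigma\,(X-x_i)!$ and $\sigma\ge1$, we have $\mathbb E_{\hat P}[f]\le\mathbb E_Q[\sigma(0)f]$ for every $f\ge0$.

A duration has the form $Z_1=\int_I\sigma(u)\,du$, where $I$ is determined by the script. Thus
$$
\mathbb E_{\hat P}[hZ_1]\le\mathbb E_P\Big[h\,w(0)\int_Iw(u)\,du\Big].
$$
Stretching the private clock by $w$ makes every attempt last $2/\delta+2=y$. The right side is therefore the isolated node's mean of $\int hZ_1\,dt$ per unit of private time. This is at most the mean per unit of rest time, which is $\mathsf R[hZ_1]$.

If $h$ vanishes during jobs, then $\sigma(0)=1$ on its support. Applying the same product bound to the two integrals gives the claim for $Z_1Z_2$.

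*Marks.* Given the scripts, fill in all unrecorded marks from independent Poisson processes. Whether a mark is recorded depends only on its type and on the past. Also, the density $X!$ depends only on the present state. By the strong Markov property, the combined marks are independent Poisson processes with the required rates. This stationary system therefore has the law of the one that the BS simulates. ∎

## Appendix D: Proof of Theorem 1

For a bursty node, $\lambda+\gamma\le4\gamma/3\le1/3$ and $\lambda+\gamma\le s\le(\lambda+\gamma)(1+\lambda+\gamma)$. Together with $\gamma\tau\le\frac12$ and (2), this gives
$$
b\le\tilde\lambda\le b(1+2\omega+2\gamma)\le2b,\qquad \tilde\gamma\ge\gamma,\qquad\tilde\lambda\tau\le\omega,\qquad \frac{\lambda}{pr}=O(L). \tag{7}
$$

The job rates are as follows.

- Type I has $\nu=\theta\le r/2$.
- Type II has $\nu=\tilde\lambda+(1-\omega)\theta_0+\omega\theta_1\le r/2$, because in rest time $\tilde q$ equals 1 with probability $\omega$.
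- Type III has $\nu=\tilde\lambda/(1+\zeta)\le r(1-\varepsilon)$.

Hence (4) implies the hypothesis of Lemma 4. By Lemma 3, it suffices to bound the stationary mean $\mathbb E[q\Delta]$ for each node.

For the isolated node, a job has length $S$ with $\mathbb E S=\tau$ and $\mathbb E S^2\le2\tau^2$. At elapsed time $A$ in a rest, $\Delta=y+A$. A job that follows a rest of length $A$ contributes $(y+A)S+S^2/2$ to $\int\Delta\,dt$, with mean at most $A\tau+2\tau^2$. Thus
$$
\mathsf R[\Delta\mathbf 1_{\rm job}]\le\tau+2\nu\tau^2. \tag{8}
$$

**Type I.** The virtual system is independent of this node's queries. By Lemma 4 and (8),
$$
\mathbb E[q\Delta]\le\omega(y+1/\theta+3\tau)\le 2\omega/r+5y\omega/p .
$$
It remains to show that $\omega/r=O(yL)$. If $\omega>\frac14$, this follows from the second term of (2). If $\omega\le\frac14$ and $\gamma>p/(2y)$, it follows from the third term and $\lambda\ge\omega\gamma$. Otherwise the node is bursty with $r\le b/2$, and it follows from the fourth term. The cost is $O(yL)$.

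**Type II.** We use $q\le\tilde q+\mathbf 1_{\{q=1,\tilde q=0\}}$.

In rest time, the timer always has rate at least $\theta_0$, so $\mathbb E A\le1/\theta_0$. If $\tilde q=1$, the latest recorded mark ended a rest and the timer has since run at rate $\theta_1$. Hence $\mathbb E[A\mid\tilde q=1]\le1/\theta_1$.

Jobs with $\tilde q=1$ are started by ON marks at rate $\tilde\lambda$ and by the timer at rate $\omega\theta_1$. Since Poisson arrivals see time averages,
$$
\mathsf R[\tilde q\Delta]\le\omega\Big(y+\frac1{\theta_1}\Big)+\tilde\lambda\Big(\frac{\tau}{\theta_0}+2\tau^2\Big)+\omega\theta_1\Big(\frac\tau{\theta_1}+2\tau^2\Big)
=O\Big(\frac{\omega^2}{r}+\frac{y\lambda}{pr}+\frac{y\omega}{p}\Big).
$$

Next, let $Y$ be the time spent in jobs since the latest recorded mark. If $q=1$ and $\tilde q=0$, the latest mark is an unrecorded ON mark within that time. Given all scripts, this has probability at most $\min\{\omega,\tilde\lambda Y\}$.

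During jobs we use the bound $\omega$. Since $\nu\tau\le2$, (8) shows that the contribution is at most $5\omega\tau$.

During rests we use the bound $\tilde\lambda Y$ and the second part of Lemma 4. Given $\tilde q=0$, the rest time $V$ since the latest recorded mark is exponential with mean $1/s$. The jobs in that time are the $F$ points of a Poisson process of rate $\theta_0$. Hence $\mathbb E F=\theta_0/s$ and $\mathbb E[A\mid F,V]=V/(F+1)$. The contribution is at most
$$
\tilde\lambda\tau\,\mathbb E[F(y+A)]\le\tilde\lambda\tau(y\theta_0+1)/s\le2\omega\tau .
$$
By (2) and (7), the total cost is $O(yL)$.

**Type III.** By (7) and (8), jobs contribute at most $2\tau$.

Given all scripts, the OFF marks and the ON marks in dead times are Poisson. At elapsed time $A$ in a rest, the conditional probability that $q=1$ is therefore at most
$$
h(A)=e^{-\tilde\gamma A}+\tilde\lambda\int_0^{\min\{A,\zeta/\tilde\lambda\}}e^{-\tilde\gamma(A-u)}\,du .
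$$
Since $\nu\le\tilde\lambda$, rests contribute at most
$$
\tilde\lambda\int_0^\infty(y+A)h(A)\,dA=(1+\zeta)\Big(\frac{y\tilde\lambda}{\tilde\gamma}+\frac{\tilde\lambda}{\tilde\gamma^2}\Big)+\frac{\zeta^2}{2\tilde\gamma}.
$$
From (7) and $r(1-\varepsilon)\ge b/4$,
$$
\zeta\le8(\omega+\gamma)+4(1-r/b)_++2\varepsilon\le7 .
$$
The cost is thus
$$
O\Big(\frac yp+\frac\omega\gamma+\frac{(1-r/b)_+^2}{\gamma}+\frac{\varepsilon^2}{\gamma}\Big).
$$

Because $r<8b$, the third, second and fourth terms of (2) show that $1/p$, $\omega/\gamma$ and $(1-r/b)_+^2/\gamma$ are all $O(L)$. Finally,
$$
\frac1\gamma=\frac p\gamma\cdot\frac1p=O\Big(\frac p\gamma L\Big),\qquad
\frac1{\gamma^2}=\frac{\omega}{\gamma}\cdot\frac1b\le\frac\omega\gamma\cdot\frac{8}{p\alpha}=O\Big(\frac{L^2}{\alpha}\Big).
$$
This proves (5). ∎

## Appendix E: Proof of Theorem 2

The upper bound is Corollary 1. For the lower bound, let $m=\lfloor(K/(2M^2))^{1/3}\rfloor$. If $m<6$, the trivial bound $G\ge1$ suffices. Assume $m\ge6$, and put $\kappa=M^2m^3$ and $n=M\kappa^2$.

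*The network.* It contains:

- $n$ fast nodes with $p=1$, $\lambda+\gamma=1/\kappa$ and $n\omega=(\kappa-1)(M-1/m)$;
- $m$ slow nodes with $p=m/n$, $\gamma=1/n$ and $\omega=1/m$.

Fast nodes have $\omega\le1/\kappa$ and $1/\gamma\le2\kappa$. Since $2\kappa\le K$, we have $n+m\le N$, and all these nodes satisfy $p/\gamma\le B$. The remaining nodes are padding, with $p=\gamma=\frac12$ and very small $\lambda$.

Apply Lemma 2 to the fast and slow nodes. The fast nodes use a total rate below $M-1/m$ and cost at most $3n$. The slow nodes use a total rate at most $1/m$ and cost at most $2n$. Schedule the padding nodes at random with the leftover budget. Their cost tends to zero with their $\lambda$, so we can ensure $J^L\le6n$.

Let $\eta=1/160$. We show that every feasible policy has cost $J\ge\eta mn/144$. We may assume $J\le\eta mn$.

*Capacity left for the slow nodes.* Let $z(t)$ be the number of slow nodes scheduled in slot $t$, and put $\bar z(t)=\kappa^{-1}\sum_{j=1}^{\kappa}z(t-j)$. Let $E_t$ be any event determined by the slow nodes' queries.

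Take $H=\kappa^2/(Mm)$, which is an integer with $H\ge\kappa$. The fast nodes satisfy
$$
M\omega H\le\kappa/m,\qquad \sum_{j\ge1}\rho^j=\kappa-1,\qquad \rho^j\ge\tfrac14\ \text{ for } j\le\kappa .
$$
At most $M-z(t)$ of them transmit in slot $t$. Sum (1) over the fast nodes with $k=H$. For $t>H$, their expected cost in slot $t$ is at least
$$
H\,\mathbb E\Big[\mathbf 1_{E_t}\Big(n\omega-\frac\kappa m-M(\kappa-1)+\frac{\kappa\bar z(t)}4\Big)\Big]
\ge H\kappa\,\mathbb E\Big[\mathbf 1_{E_t}\Big(\frac{\bar z(t)}4-\frac2m\Big)\Big].
$$
Since $H\kappa=nm^2$ and $J\le\eta mn$,
$$
\langle\bar z(t)\mathbf 1_{E_t}\rangle\le\frac{8\sup_t\Pr[E_t]+4\eta}{m}. \tag{9}
$$
Taking $E_t$ to be the sure event gives $\langle z(t)\rangle\le9/m$.

Let $\ell=\lceil\eta n\rceil$, so that $\kappa\le\ell\le2\eta n$. Let $F_t$ be the event that a slow burst starts in $(t-\ell,t]$, and let $E_t$ be the same event for $(t-2\ell,t]$. Slow bursts start at total rate $1/n$, so $\Pr[E_t]\le4\eta$. Also $F_{t-j}\subseteq E_t$ for $1\le j\le\kappa$. Thus (9) yields
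$$
\langle z(t)\mathbf 1_{F_t}\rangle\le36\eta/m. \tag{10}
$$

*Cost of the slow nodes.* Put $d=mn/36$. We discard three kinds of slow burst.

1. Bursts shorter than $\ell$ occur at rate at most $\gamma\ell/n\le2\eta/n$.
2. Bursts that start with age at most $d$ follow a delivery within the preceding $d$ slots. Since $\lambda=1/(n(m-1))$, they occur at rate at most $\lambda dp\langle z(t)\rangle\le1/(2n)$.
3. Bursts of length at least $\ell$ with a delivery in their first $\ell$ slots occur at rate at most $p\cdot36\eta/m=36\eta/n$, by (10).

Since $38\eta<\frac14$, the remaining bursts occur at rate at least $1/(4n)$. Each costs at least $d\ell$. Hence $J\ge d\ell/(4n)\ge\eta mn/144$, and $J^*/J^L=\Omega(m)$. ∎

## Appendix F: Proof of Proposition 2

Here $\omega=N^{-1/2}$ and $b\le1/N$, so Lemma 2 gives $J^L\le3N$ for $N\ge4$.

Let $k_0$ be a large absolute constant. Fix an integer $k\in[N^{5/6},N/k_0]$ and put $\ell=\lfloor(N/k)^2\rfloor$. At any time $t-\ell>k$, at least $N-k$ nodes have age above $k$. Given the history at that time, they are queried in slot $t$ independently, each with probability at least
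$$
\omega(1-\rho^\ell)\ge\phi,\qquad\text{where }\ \phi=\frac{\ell}{N}\Big(1-\frac{\ell}{\sqrt N}\Big).
$$
At most $\ell$ of them deliver in between. The expected number of queried nodes with age above $k$ in slot $t$ is therefore at least $\mathbb E(Z-\ell)_+$, where $Z\sim\mathrm{Bin}(N-k,\phi)$.

Both $k/N$ and $\ell/\sqrt N$ are at most $\ell^{-1/2}$. Hence $\mathbb E Z\ge\ell-2\sqrt\ell$ and $\operatorname{Var}Z\ge\ell/2$, so $\ell+\sqrt\ell$ is less than five standard deviations above the mean.

By the Berry–Esseen theorem, the distribution function of a standardized binomial variable is within $(\operatorname{Var}Z)^{-1/2}$ of the standard normal one. For large $k_0$, this gives $\mathbb E(Z-\ell)_+=\Omega(\sqrt\ell)=\Omega(N/k)$. Summing over $k$ gives $J^*=\Omega(N\log N)$. ∎

## Appendix G: Proof of Lemma 5

Fix $C$ and $\beta$. The optimal discounted value $V(D,q)$ is nondecreasing in $D$ [1, Lemma 1]. With $q'$ the next query state, put
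$$
f_q(D)=\beta\,\mathbb E\big[V(\min\{D+1,D_m\},q')-V(1,q')\mid q\big].
$$
Then $f_q$ is nondecreasing, and idling is optimal at $(D,q)$ exactly when $pf_q(D)\le C$. Below, two copies of a node share their queries and channel, and subsequent slots are numbered $1,2,\dots$.

*Part 1.* Suppose idling is not optimal at $(D,q)$. Then it is not optimal at $(D',q)$ for any $D'\ge D$. Let a copy starting at age $\min\{D+1,D_m\}$ imitate an optimally controlled copy starting at age 1. Their ages differ by at most $D$ through the first transmission and agree afterwards.

That transmission occurs no later than the first slot $j\ge D$ with query state $q$. The expected number of queries in slots $1,\dots,D$ is at most $\omega D+1/\gamma$. The expected number after that, up to slot $j$, is at most $1/\gamma$. Hence $C<f_q(D)\le D(\omega D+2/\gamma)$, which proves the bound.

*Part 2.* Suppose idling is optimal at $(D,1)$. Choose an optimal policy that idles at every $(D',1)$ with $D'\le D$. Put $k=\lfloor D/2\rfloor$, so that $k\ge D/3\ge1/\gamma$.

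Let a copy starting at age 1 imitate an optimally controlled copy starting at age $k+1$. The first copy is never older. If slots $1,\dots,j$ are all queried and $j\le k$, it saves exactly $k$ in slot $j$. Therefore
$$
C\ge pf_1(k)\ge pk\sum_{j=1}^k\beta^j(1-\gamma)^j .
$$
Letting $\beta\to1$ gives $C\ge\frac34(1-e^{-1})pk/\gamma\ge pD/(7\gamma)$. ∎

## Appendix H: Proof of Theorem 3

Put $\kappa=\lfloor(N/2)^{1/3}\rfloor$, $n=\kappa^3$, $c_0=1-e^{-1/4096}$ and $\eta=c_0^3/6000$. The network contains:

- $n$ fast nodes with $p=1$, $\lambda=1/(2n)$ and $\lambda+\gamma=1/\kappa$;
- $\kappa^2$ slow nodes with $p=1/\kappa$, $\lambda=1/(4n)$ and $\gamma=\eta/\kappa^2$;
- padding nodes as in Appendix E.

*The optimum.* Give each fast and slow node the budget $b/p$. These budgets sum to at most $\frac34$. Let the padding nodes share a budget of $\frac18$, and take their $\lambda$ small enough that their $L_i$ sum to at most 1.

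By (2), $L(b/p)=O(1/p+\omega/\gamma)$. This is $O(1)$ for a fast node and $O(\kappa)$ for a slow node. Theorem 1, with $\delta=\frac18$ and all $\varepsilon_i=0$, gives $J^*=O(n)$.

*A blocking event.* Take $N$ and $t$ large. Let $E_t$ be the event that some slow node starts a burst in $(t-4\kappa,t-3\kappa]$ and is queried with a bad channel in every slot from then through $t-1$.

For one node and one starting slot, this has probability at least $\frac\lambda2\cdot\frac12\cdot4^{-4}$. The $\kappa$ starting slots give disjoint events, and the nodes are independent. Hence $\Pr[E_t]\ge c_0$.

Put $d_0=c_0n/4$. Let $E_t'$ be the event that a slow burst starts in the same window with age at most $d_0$. The slow nodes together make at most $p$ deliveries per slot in expectation, so
$$
\Pr[E_t']\le\kappa\lambda pd_0=c_0/16 .
$$

For large $N$, the slow nodes satisfy $3/\gamma\le d_0\le D_m$. On $E_t\setminus E_t'$, Lemma 5 therefore shows that throughout slots $t-3\kappa,\dots,t-1$ some slow node has index at least
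$$
\frac{pd_0}{7\gamma}=\frac{c_0n\kappa}{28\eta}>\frac{192\,n\kappa}{c_0^2}.
$$

Put $d_1=16n/c_0$. Fast nodes have $\omega=\kappa/(2n)$ and $1/\gamma\le2\kappa$. By Lemma 5, a fast node of age at most $d_1$ has index at most
$$
d_1(8\kappa/c_0+4\kappa)\le192\,n\kappa/c_0^2 .
$$
Such a node cannot be scheduled in those slots.

Each fast node is scheduled with age above $d_1$ at most once every $d_1$ slots. These transmissions thus have total rate at most $n/d_1=c_0/16$. Let $v(t)$ indicate that a fast node is scheduled in slot $t$. Combining this rate with the bound on $\Pr[E_t']$ gives
$$
\langle v(t-j)\mathbf 1_{E_t}\rangle\le c_0/8,\qquad1\le j\le3\kappa. \tag{11}
$$

*Cost of the fast nodes.* Let $H=\lfloor n/4\rfloor$. The fast nodes satisfy
$$
n\omega=\kappa/2,\qquad \omega H\le\kappa/8,\qquad\sum_{j\ge1}\rho^j\le\kappa,\qquad\sum_{j>3\kappa}\rho^j\le\kappa e^{-3}.
$$
Sum (1) over them with $k=H$ and $E=E_t$, and apply (11). This gives
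$$
J(\pi^W)\ge H\kappa c_0\Big(\frac12-\frac18-e^{-3}-\frac18\Big)=\Omega(n\kappa).
$$
Thus $J(\pi^W)/J^*=\Omega(\kappa)=\Omega(N^{1/3})$. Each counted query was charged only $H\le D_m$, so the conclusion also holds for the capped cost. ∎
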